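# Emergence of prescribed dynamics in mixed-order public goods games on random hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public goods games on hypergraphs are usually described through their stationary states. When two- and three-player games coexist in a well-mixed population, there are at most two isolated interior fixed points and the density of cooperators relaxes monotonically. Here we show how far this picture can fail on static random hypergraphs. We fix the games and the imitation rule, and assume that one order favors cooperation at some density while the other favors defection at some density. By choosing the joint hyperdegree distribution and the initial state, we make the density obey, to any accuracy, a prescribed equation in which its log-odds are an additive function of its recent past. This holds for large but bounded hyperdegrees and for a time exponential in the population size, within any interior range of densities on which at least one order strictly favors one strategy. In such a range the density can trace any continuous periodic waveform, or approximately iterate any continuous interval map, and the hyperdegree-based mean-field equations can be chaotic. Linear games suffice. The range of benefit-to-cost ratios in which this is possible is sharp, apart from finitely many values.

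## I. Introduction

People cooperate in groups of different sizes, and the incentive to contribute depends on the size of the group. Hypergraphs describe this situation by letting every hyperedge host a game [1,2]. In the nonlinear public goods game (PGG), the value of each additional contribution is also amplified or discounted by a fixed factor [3].

Llabrés, Sadekar, Malizia and Battiston recently studied a nonlinear PGG with two coexisting orders of interaction [4]. They proved that a well-mixed population has at most two isolated interior fixed points, and that two can occur only when the nonlinearities have opposite character. Their simulations on scale-free hypergraphs revealed up to two interior stationary states, and a threshold that depends on the correlation between the two hyperdegrees of a player. Such correlations also matter for contagion and ordering [5,6]. In a related game, simulations have since found many metastable states when the groups form a simplicial complex [7].

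These results concern where the population settles. Persistent motion has been found in other settings, including hypergraphs that coevolve with the strategies [8] and lattices with synchronous deterministic imitation [9]. With deterministic imitation, specially wired graphs carry periodic orbits of arbitrary length [10]. There are also universality theorems, beginning with Smale's for competing species [11]. Networks of hubs and satellites can reproduce prescribed dynamics when their couplings are chosen freely [12], and so can the replicator equation when the payoff matrix and the number of strategies are chosen freely [13].

The model of Ref. [4] offers much less freedom. It has two strategies, three payoff parameters and asynchronous noisy updates. If the hypergraph is drawn uniformly at random given its hyperdegrees, the wiring cannot be designed either. One might therefore expect some version of the well-mixed bound to survive.

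In this work we show that the joint hyperdegree distribution is enough to produce prescribed time-dependent behavior. We need the two orders to be able to favor opposite strategies, large hyperdegrees, a prepared initial state, and a mild restriction on the range of densities. To our knowledge, this is the first universality theorem for a fixed two-strategy game on random hypergraphs. Section II defines the model. Section III connects it with mean-field equations and identifies cases in which the dynamics stays simple. Section IV presents the main results, and Sec. V discusses their limits. The longer proofs are in the Appendices.

## II. The model: Mixed-order public goods games

We use the dynamics of Ref. [4], with the cost set to one. There are $N$ players, and hyperedges have size $\ell\in\{2,3\}$. In an $\ell$-hyperedge with $j$ cooperators, every member receives $(r/\ell)(1+\delta_\ell+\dots+\delta_\ell^{j-1})$ and every cooperator pays $1$. Here $r,\delta_2,\delta_3>0$. A player's payoff $\pi$ is the sum over all its hyperedges.

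In one update we choose uniformly a player $f$, one of its hyperedges, and another member $f'$ of that hyperedge. Then $f$ copies $f'$ with probability $\sigma(w(\pi_{f'}-\pi_f))$, where $\sigma(z)=1/(1+e^{-z})$ and $w>0$. A *sweep* consists of $N$ updates, and $\rho$ denotes the fraction of cooperators.

If co-players cooperate independently with probability $u$, the expected payoffs per game of a defector and a cooperator are

$$
D_2=\frac{ru}{2},\qquad D_3=\frac r3\left[2u+(\delta_3-1)u^2\right],\qquad C_\ell=\frac r\ell-1+\delta_\ell D_\ell .
$$

All four functions have positive derivative on $[0,1]$. The gain from cooperating is

$$
g_\ell(u)=C_\ell(u)-D_\ell(u)=\frac r\ell\left[1+(\delta_\ell-1)u\right]^{\ell-1}-1. \tag{1}
$$

We say that the orders are **in conflict** if $g_2(u)g_3(v)<0$ for some $u,v\in[0,1]$. Let $r_-$ and $r_+$ be the smallest and largest of the numbers $2,\ 2/\delta_2,\ 3,\ 3/\delta_3^2$. Each gain is constant or strictly monotone. Hence conflict holds exactly when neither gain vanishes identically and

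$$
r_-<r<r_+ . \tag{2}
$$

For the values $\delta_2=0.5$, $\delta_3=1.5$ simulated in Ref. [4], this range is $4/3<r<4$. For linear games it is $2<r<3$.

A compact interval $J\subset(0,1)$ is **admissible** if at least one gain has no zero on $J$. Under conflict, the only intervals excluded are those containing both the zero of $g_2$ and the zero of $g_3$. For linear games in conflict, every compact interval in $(0,1)$ is admissible.

A **profile** is a finite list of classes $i$, with weights $p_i>0$ summing to one and nonzero vectors $(k_i^{(2)},k_i^{(3)})$ of nonnegative numbers. In the random hypergraph $\mathcal H(N,K)$, class $i$ contains $N_i=p_iN+O(1)$ players. Each of them belongs to $6\lfloor Kk_i^{(\ell)}/6\rfloor$ hyperedges of size $\ell$, and the hypergraph is uniform among the simple hypergraphs with these hyperdegrees. The scale $K$ is large but does not grow with $N$.

## III. Mean-field evolutionary dynamics

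### A. Hyperdegree classes

Let $x_i$ be the density of cooperators in class $i$. Omitting any order that is absent, define

$$
\phi_j^{(\ell)}=\frac{p_jk_j^{(\ell)}}{\sum_ip_ik_i^{(\ell)}},\qquad
u_\ell=\sum_j\phi^{(\ell)}_jx_j,\qquad
q_{ij}=\sum_\ell\frac{k_i^{(\ell)}\phi_j^{(\ell)}}{k_i^{(2)}+k_i^{(3)}} .
$$

In units of $K$, cooperators and defectors of class $i$ expect to earn

$$
a_i=\sum_\ell k_i^{(\ell)}C_\ell(u_\ell),\qquad d_i=\sum_\ell k_i^{(\ell)}D_\ell(u_\ell).
$$

The class *prefers* cooperation if $a_i>d_i$, and defection if $a_i<d_i$. With time in sweeps, the mean-field equations are

$$
\dot x_i=\sum_jq_{ij}\left[(1-x_i)x_jF_{ij}-x_i(1-x_j)G_{ij}\right], \tag{3}
$$

where $F_{ij}=\sigma(wK(a_j-d_i))$ and $G_{ij}=\sigma(wK(d_j-a_i))$.

We treat these equations and the stochastic process together. An **$\eta$-trajectory** is a Lipschitz path in the unit cube that satisfies Eq. (3) at almost every time, up to an error $\eta$ in each coordinate, with some coefficients $F_{ij},G_{ij}\in[0,1]$ subject only to

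$$
F_{ij}=\mathbf 1[a_j>d_i]\ \text{ if }|a_j-d_i|>\eta,\qquad
G_{ij}=\mathbf 1[d_j>a_i]\ \text{ if }|d_j-a_i|>\eta. \tag{4}
$$

**Lemma 1.** *Fix a profile, $w>0$ and $\eta>0$. For all large $K$, every solution of Eq. (3) in the unit cube is an $\eta$-trajectory. Moreover, there is $\kappa>0$ such that, for large $N$ and any initial strategies, the following holds with probability at least $1-e^{-\kappa N}$. For $e^{\kappa N}$ sweeps, the class densities on $\mathcal H(N,K)$ stay within $\eta$ of an $\eta$-trajectory with the same initial value.*

The probability refers to both the hypergraph and the updates. The proof is in Appendix A.

### B. Classes with a common preference

**Proposition 2.** *Fix $w>0$, $0<\epsilon<1/2$ and a profile in which every class prefers defection at every state. There is $T$ such that, for all large $K$, some $\kappa>0$ and large $N$, the following holds with probability at least $1-e^{-\kappa N}$. If initially all $x_i\le1-\epsilon$, then $\rho\le\epsilon$ from sweep $T$ to sweep $e^{\kappa N}$. The same holds with the strategies exchanged.*

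*Proof.* By compactness, $d_i-a_i\ge\gamma>0$ for all classes and states. Take $\eta<\gamma$. If $F_{ij}>0$, then $a_j-d_i\ge-\eta$, so $d_j-a_i\ge2\gamma-\eta>\eta$ and $G_{ij}=1$. Thus $F_{ij}\le G_{ij}$. Also $F_{ii}=0$ and $G_{ii}=1$.

If $x_i$ equals $\bar x=\max_jx_j$, then $(1-x_i)x_j\le x_i(1-x_j)$ for all $j$. Along an $\eta$-trajectory we therefore have

$$
\dot{\bar x}\le-\Big(\min_iq_{ii}\Big)\,\bar x(1-\bar x)+\eta .
$$

For small $\eta$, $\bar x$ falls below $\epsilon/2$ in bounded time and stays there. Lemma 1 completes the proof. The other case is symmetric. ∎

The proposition applies to every profile when $r<r_-$ or $r>r_+$.

It also bears on *proportional* profiles, in which every player has the same fraction $\theta$ of three-player games. There is then a single weighted density $u$, and $a_i-d_i$ is a positive multiple of the well-mixed gain $(1-\theta)g_2(u)+\theta g_3(u)$. If this gain has no zero on $[0,1]$, the population approaches consensus however broad the hyperdegree distribution is. For linear games this covers every $r\ne6/(3-\theta)$.

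## IV. Structured populations with conflicting orders

### A. Equations with memory

A **kernel** is a bounded function $\psi$ on $[0,L]\times[0,1]$ that is uniformly continuous on each strip of some finite partition of $[0,L]$ into intervals. It defines

$$
\Psi[\rho](t)=\sigma\!\left(\int_0^L\psi\big(s,\rho(t-s)\big)\,ds\right). \tag{5}
$$

In the equation $\rho=\Psi[\rho]$, every past value of the density adds a freely chosen amount to its present log-odds. For $t\in[-L,0)$ we interpret $\rho(t)$ as a prescribed measurable *history* with values in $[0,1]$.

**Theorem 3.** *Suppose that the orders are in conflict. Let $J$ be admissible, $\psi$ a kernel and $\epsilon>0$. There are a profile, a time unit of $\tau$ sweeps and, for each history, an initial state $x^0$ with coordinates in $(0,1)$, such that*

$$
\big|\rho(t)-\Psi[\rho](t)\big|\le\epsilon\qquad\text{whenever }\Psi[\rho]\in J\text{ throughout }[0,t]. \tag{6}
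$$

*This holds for every $w>0$ and all sufficiently large $K$, in both of the following senses.*

*(a) It holds for all $t\ge0$ along the solution of Eq. (3) starting at $x^0$.*

*(b) For some $\kappa>0$ and all large $N$, it holds for $0\le t\le e^{\kappa N}$, with probability at least $1-e^{-\kappa N}$, for the process on $\mathcal H(N,K)$ started with any $\lfloor x_i^0N_i\rfloor$ cooperators in each class.*

The proof is in Appendix B. It starts from the familiar fact that accumulated positive payoffs let well-connected players lead the others [14,15]. We arrange the classes in a hierarchy, in which each copies the average of those above it. The second order of interaction then plays two roles.

- **Comparison.** Two classes with similar payoffs and different mixtures of games exchange rank when the density crosses a chosen threshold. This slightly biases the average passed down the hierarchy. Sums of such thresholds approximate any continuous function, as in neural networks [16].
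- **Memory.** A class whose contacts are mostly with lower-ranked players rarely meets anyone it would copy. Its response time is set by the ratio of its two hyperdegrees. A chain of slow classes acts as a delay line, as in the linear chain trick [17].

### B. Cycles, maps and chaos

A suitable kernel contains a clock. This removes the condition on $\Psi[\rho]$ in Eq. (6) and describes the trajectory itself.

**Theorem 4.** *Suppose that the orders are in conflict and $J$ is admissible. Let $\Phi:[0,1]\to[0,1]$ and $W:[0,1]^2\to\operatorname{int}J$ be continuous, with $W(y,0)=W(y,1)=\max W$ for all $y$. Put $W(y,s)=\max W$ for $s>1$.*

*For each $\epsilon>0$ there are a profile, a time unit and, for each $y_0\in[0,1]$, an initial state such that the following holds in senses (a) and (b) of Theorem 3. There are times $t_n$, with $-\epsilon\le t_0\le0$, and numbers $y_n\in[0,1]$ satisfying*

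$$
|t_{n+1}-t_n-1|\le\epsilon,\qquad |y_{n+1}-\Phi(y_n)|\le\epsilon,
$$

$$
|\rho(t)-W(y_n,t-t_n)|\le\epsilon\qquad(t_n\le t\le t_{n+1}).
$$

If $W$ does not depend on $y$, the population repeats a prescribed waveform for exponentially many periods. Every continuous periodic function with values in $\operatorname{int}J$ can be used, after rescaling time and starting its period at a maximum. For example, linear games with $2<r<3$ can swing between less than 1% and more than 99% cooperation. A general $\Phi$ lets each cycle determine the next.

**Corollary 5.** *Suppose that the orders are in conflict. Let $\rho^{(0)}\neq\rho^{(1)}$ lie in the interior of an admissible interval, and let $\epsilon>0$. There are a profile and a time unit such that, for every $w>0$ and all large $K$, Eq. (3) is chaotic in the following sense. For every infinite binary sequence $(i_n)$, some solution satisfies*

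$$
|\rho(t_n+\tfrac12)-\rho^{(i_n)}|\le\epsilon\qquad\text{for all }n\ge0,
$$

*at times $t_n$ spaced as in Theorem 4.*

Both results are proved in Appendix C.

## V. Discussion

In a well-mixed population, mixing two orders adds at most one interior fixed point, and only when synergy competes with discounting [4]. On random hypergraphs, the same mixture supports prescribed cycles and equations with memory, although the players remember nothing and the hypergraph never changes. A description by stationary branches therefore cannot extend to all hyperdegree distributions.

The responsible mechanism is disagreement between the orders, and nonlinear benefits are not needed. For scaled-up finite profiles and mixed initial states, Theorem 3 and Proposition 2 show that the range (2) is sharp. They leave out only its endpoints and any value of $r$ at which a gain vanishes identically. The linear case also isolates the role of inter-order structure. Away from the neutral point, proportional hyperdegrees lead close to consensus, whereas suitable nonproportional ones produce any waveform in $(0,1)$ when $2<r<3$.

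Our examples are existence results. They use many classes, very broad hyperdegrees and a prepared initial state, and one order supplies almost all hyperedges. Since $K$ is large, most payoff comparisons are nearly deterministic even when $w$ is small. We do not claim that typical power-law hypergraphs behave this way. It remains open how few classes suffice for an oscillation, whether the overall fraction of three-player games can be prescribed, and whether admissibility can be dropped.

## Appendix A: From the stochastic process to the class equations

We prove Lemma 1. Its first assertion follows from $\sigma(-wK\eta)\to0$. For the second, fix a small $\xi>0$. Implicit constants depend only on the games and the profile.

**The hypergraph.** For each order $\ell$ that is present, give every player one stub per $\ell$-hyperedge. Permute the $Z=\Theta(KN)$ stubs uniformly and cut the list into blocks of size $\ell$. For bounded degrees and $Z\to\infty$, the probability that no block repeats a player and no two blocks coincide stays bounded away from zero [18,19]. Conditioning on this event gives $\mathcal H(N,K)$.

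Label each player by its class, a strategy and a binary mark. Let $\phi(b)$ be the fraction of $\ell$-stubs with label $b$. Counting all orderings of each block, the expected number of ordered blocks with labels $(b_1,\dots,b_\ell)$ is

$$
(\ell-1)!\,Z\prod_j\phi(b_j)+O(1).
$$

A transposition of stubs changes this count by at most $2\,\ell!$. By Azuma's inequality, a deviation larger than $\xi^2KN$ has probability $e^{-\Omega(\xi^4KN)}$. There are $4^N$ labelings. So for large $K$, even after conditioning, no such deviation occurs for any labeling, except with probability $e^{-N}$. Fix a hypergraph with this property.

**The drift.** Given any strategies, call a player $f$ *typical* if the following holds for each $\ell$ and each sequence $b_2,\dots,b_\ell$ of class–strategy labels. The number of ordered hyperedges that start with $f$ and continue with these labels is within $\xi K$ of

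$$
(\ell-1)!\,\deg_\ell(f)\prod_{j\ge2}\phi(b_j).
$$

Mark the players that fail in one direction for one sequence. Their deviations add up to $O(\xi^2KN)$, so there are $O(\xi N)$ of them. Hence only $O(\xi N)$ players are atypical. Total hyperdegrees have bounded ratios, so each player is selected as a model with probability $O(1/N)$. An update thus involves an atypical player with probability $O(\xi)$.

For large $K$ and $N$, a typical player of class $i$ earns $K(a_i+O(\xi))$ if it cooperates and $K(d_i+O(\xi))$ if it defects. It selects a cooperator of class $j$ with probability $q_{ij}x_j+O(\xi)$, and a defector of that class with probability $q_{ij}(1-x_j)+O(\xi)$.

Take $\xi\ll\eta$. Then $N$ times the expected change of $x_i$ has the form (3), with error $O(\xi+e^{-wK\eta/4})$ and with coefficients satisfying (4) for $\eta/2$.

**The fluctuations.** This step is standard [20]. Divide time into blocks of $\lceil\xi N\rceil$ updates. Within a block, $x$ moves by $O(\xi)$. By Azuma's inequality, its increment differs from the sum of its conditional expected increments by at most $\xi^2$, except with probability $e^{-\Omega(\xi^3N)}$. A union bound covers $e^{\kappa N}$ sweeps if $\kappa$ is small.

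Interpolate $x$ linearly between the ends of the blocks, and average the coefficients over each block. A payoff gap exceeding $\eta$ at an interpolated point exceeds $\eta/2$ throughout the block, so the averages satisfy (4). For small $\xi$ and large $K$, the interpolation is the required $\eta$-trajectory. ∎

## Appendix B: Construction of the hyperdegree profile

We prove Theorem 3. Rescale time so that $L=1$. Choose an admissible $J'$ with $J\subset\operatorname{int}J'$, and assume $\epsilon<\operatorname{dist}(J,\partial J')$. We need only consider histories with $\Psi[\rho](0)\in J$.

### 1. Classes with opposite preferences

We will name the orders $A$ and $B$. We write $u=u_A$ and $v=u_B$, and denote by $(k,h)$ a vector of $A$- and $B$-hyperdegrees.

**Lemma 6.** *The orders can be named, and $v^*\in(0,1)$ and $\Lambda>0$ chosen, so that $C_B(v^*)>0$ and, for all $u\in J'$,*

$$
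\Lambda C_A(u)+C_B(v^*)>0,\qquad \big[\Lambda g_A(u)+g_B(v^*)\big]\,g_B(v^*)<0 .
$$

*Proof.* Suppose first that some gain has a zero in $(0,1)$. By admissibility we can name the orders so that $g_B$ has such a zero $v_0$ and $g_A$ has none on $J'$. Then $C_B(v_0)=D_B(v_0)>0$. Choose $\Lambda$ with $\Lambda\max|C_A|<C_B(v_0)/2$. Take $v^*$ close to $v_0$, on the side where the sign of $g_B$ is opposite to that of $g_A$ on $J'$.

Otherwise one gain is positive and the other negative on $(0,1)$. If the negative order has $\delta\le1$, call it $A$, and put $v^*=1/2$ and $u_0=\min J'$. On $J'$ we have $g_A(u)\le g_A(u_0)<0$ and $C_A(u)\ge C_A(u_0)\ge g_A(u_0)$. Any $\Lambda$ with $g_B(v^*)<\Lambda|g_A(u_0)|<C_B(v^*)$ works.

If the negative order has $\delta>1$, call it $B$. Then $g_A(0)\ge0$ gives $r\ge2$, so $C_B(1)>r-1>0$. Take $v^*$ close to $1$ and $\Lambda$ large. This works because $C_A\ge g_A>0$ on $J'$. ∎

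For small $\zeta>0$, the following therefore holds on the rectangle

$$
Q=J'\times[v^*-\zeta,v^*+\zeta].
$$

The vector $(\Lambda,1)$ and all vectors $(\lambda,1)$ with small $\lambda\ge0$ have positive payoffs, and the preference of the former is opposite to that of the latter.

Call $\mu_i=p_ik_i$ and $\nu_i=p_ih_i$ the $A$-mass and $B$-mass of a class, and let $\mu,\nu$ be the totals. We normalize the $p_i$ only at the end. Multiplying $(k_i,h_i)$ by a factor and dividing $p_i$ by the same factor scales the payoffs of the class, but changes neither the masses nor $q_{ij}$.

Consequently, finitely many blocks of classes with positive payoffs can be **stacked** in any order. This means that, throughout $Q$, every payoff in a block exceeds every payoff in the later blocks. For small $\eta$, we then have $F_{ij}=G_{ij}=1$ if $j$ is in a higher block than $i$, and $F_{ij}=G_{ij}=0$ if it is in a lower block.

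### 2. Gates

**Lemma 7.** *Let $\varphi$ be Lipschitz on $[0,1]\times J'$ and let $\alpha>0$. There are $\zeta>0$, finitely many positive vectors $(k_i,h_i)$ with positive payoffs on $Q$, bounded weights $c_i(s)\ge0$, and Lipschitz functions $S^\pm_{ij}:J'\to[-1,1]$, such that*

$$
\Big|\sum_{i,j}c_i(s)c_j(s)S^\pm_{ij}(u)-\varphi(s,u)\Big|\le\alpha . \tag{B1}
$$

*Moreover, for small $\eta$, any coefficients obeying (4) satisfy*

$$
S^-_{ij}(\hat u)\le F_{ij}-G_{ij}\le S^+_{ij}(\hat u) \tag{B2}
$$

*whenever $(u,v)\in Q$, $\hat u\in J'$ and $|u-\hat u|\le\zeta$.*

We call this list of vectors a *gate*. Rescaling the whole gate affects only how small $\eta$ must be.

*Proof.* At $v=v^*$ define $S_{ij}(u)=\mathbf 1[a_j>d_i]-\mathbf 1[d_j>a_i]$. It vanishes between classes stacked one above the other.

Consider a pair of vectors $(\lambda,1)$ and $t(\lambda',1)$, with payoffs $a,d$ and $a',d'$. Choose $\lambda'$ small and then $\lambda$ much smaller. The ratios $a'/d$ and $d'/a$ are then strictly increasing in $u$, and each varies over $J'$ by a factor close to one. Their quotient is close to $[C_B(v^*)/D_B(v^*)]^2\ne1$.

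Given $\vartheta\in\operatorname{int}J'$, we can therefore choose $t$ so that either ratio crosses $1$ at $\vartheta$, while the other never equals $1$. If $a'/d$ crosses, both off-diagonal entries of $S$ jump by $+1$. If $d'/a$ crosses, both jump by $-1$. The diagonal entries are constant. Giving both classes weight $c$ thus adds to $\sum c_ic_jS_{ij}$ a step function with a single jump, of size $2c^2$ or $-2c^2$ as we wish.

Take a pair of each kind at every point of a fine grid. Add two single classes $(\Lambda,1)$ and $(\lambda,1)$, which contribute constants of opposite signs. Stack all these pairs and single classes. Using at most one pair per grid point, we can make $\sum c_ic_jS_{ij}$ any step function on the grid. Give it the midpoint value of $\varphi(s,\cdot)$ on each cell. The required weights are bounded uniformly in $s$.

To define $S^\pm_{ij}$, replace each jump of $S_{ij}$ by a short linear ramp. Place the ramp a small positive distance from the grid point, on the side that gives $S^-_{ij}\le S_{ij}\le S^+_{ij}$. Near a grid point, the modified sum lies between the two adjacent step values, so (B1) holds for a fine grid.

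In a neighborhood of a jump, $S^-_{ij}$ and $S^+_{ij}$ equal the two possible values of $S_{ij}$. All other payoff comparisons have a uniform positive margin. This gives (B2) for small $\zeta$ and $\eta$. ∎

### 3. The profile

The profile has four parts, stacked from the top in the order listed. We specify each class by a mass and by the direction of its vector.

**Anchor.** Class 1 has direction $(\Lambda,1)$ and $A$-mass $f^*$. Here $f^*=v^*$ if this class prefers cooperation, and $f^*=1-v^*$ otherwise. Below it, class 2 has direction $(\lambda_0,1)$ and $A$-mass $1$. Let $f_1,f_2$ be the fractions of these classes that use the strategy preferred by class 1. At $(f_1,f_2)=(1,f^*)$ we have $x_2=v^*$, and the $A$-weighted density of cooperators in the anchor lies in $(0,1)$. Write this density as $\sigma(z_0)$.

Choose a smooth $\varphi$ on $\mathbb R\times[0,1]$ that vanishes for $s\notin[s_*,1-s_*]$, for some $s_*>0$, and satisfies

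$$
\int_0^1\sup_u|\psi(s,u)-z_0-\varphi(s,u)|\,ds\le\epsilon/4. \tag{B3}
$$

Apply Lemma 7 to $\varphi$ with a small $\alpha$. Let $\bar c\ge1$ bound $\sum_ic_i(s)$.

**Delay line.** Let $m$ be a large integer, and put $\beta=m^{-3/2}$ and $s_n=1-n/m^3$. For $n=0,\dots,m^3-1$, layer $n$ consists of two blocks.

- The first is a gate, with $A$-masses equal to $\beta c_i(s_n)$ times the total $A$-mass above it. Classes of mass zero are omitted. The whole gate is omitted if $s_n<s_*$.
- The second is one *slow class*. It holds a fraction $m^{-2}$ of the $A$-mass down to and including itself. If $M$ is the $A$-mass above it, its direction is fixed by $\tau\,\dfrac{k}{k+h}\,\dfrac M\mu=m$.

The anchor and the delay line together form the *core*.

**Reservoir.** There are $l^3$ stacked classes of direction $(0,1)$. Each has $B$-mass equal to $l^{-2}$ times the $B$-mass above it. Their role is to keep $v$ near $v^*$.

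**Audience.** The last class has direction $(1,0)$ and holds a fraction $1/m$ of $\mu$. We take its vector so small that it contains a fraction at least $1-1/m$ of the players, and its payoffs lie below all the others on $Q$.

The constants are chosen in the order $\alpha$, $m$, $\tau$, $\lambda_0$, $l$, the stacking scales, and $\eta$. Each is sufficiently small or large given the earlier ones, and none depends on the history. All $A$-masses are fixed once $m$ is chosen. For large $\tau$ the slow classes have directions near $(0,1)$, so their payoffs are positive. We choose $\lambda_0$ so that class 2 holds all but a fraction $\zeta/4$ of the core's $B$-mass $\nu_{\rm core}$.

Measure time in units of $\tau$ sweeps. Consider a block $\mathcal B$ of the delay line. Let $M$ be the $A$-mass above it, and $R$ the $A$-weighted density of cooperators above it. While $(u,v)\in Q$, an $\eta$-trajectory satisfies, for $i\in\mathcal B$,

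$$
\dot x_i=\Gamma_i\Big\{R-x_i+\sum_{j\in\mathcal B}\frac{\mu_j}{M}\big[(1-x_i)x_jF_{ij}-x_i(1-x_j)G_{ij}\big]\Big\}+e_i, \tag{B4}
$$

where

$$
\Gamma_i=\tau\frac{k_i}{k_i+h_i}\frac M\mu,\qquad |e_i|\le\tau\Big(\eta+\frac{\nu_{\rm core}}{\nu}\Big).
$$

The error $e_i$ accounts for all imitation through $B$-hyperedges, because core classes copy nobody below the core. Since $\nu_{\rm core}/\nu=(1+l^{-2})^{-l^3}$, the later choices of $l$ and $\eta$ make it as small as required. Slow classes have $\Gamma_i=m$, whereas gate classes have $\Gamma_i\to\infty$ as $\tau\to\infty$.

### 4. The signal in the delay line

Let $\hat u(t)$ be the $A$-weighted density in the slow classes, extended to $t<0$ by the history. From now on, $O(\cdot)$ may depend on $\varphi$ and the gate, but not on $m$, $n$ or $\tau$.

The anchor and the layers with $s_n\ge s$ together hold at most a fraction $2e^{-ms}$ of the $A$-mass. The layers with $s_n<s_*$ have no gates. Hence $|u-\hat u|=O(1/m)$, which is less than $\zeta$ for large $m$. By Eq. (B4), $\hat u$ is $2m$-Lipschitz for $t\geq0$ while $(u,v)\in Q$.

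Define, for $0\le s\le1$,

$$
X(s,t)=\sigma\!\left(z_0+\int_0^{1-s}\varphi\big(s+s',\hat u(t-s')\big)\,ds'\right).
$$

Changing the integration variable to $t-s'$ and differentiating gives

$$
\partial_tX=V,\qquad V=\partial_sX+X(1-X)\,\varphi(s,\hat u(t)). \tag{B5}
$$

The functions $\partial_sX$, $\partial_s^2X$, $V$ and $\partial_sV$ are bounded in terms of $\varphi$ alone. Also, $X$ is bounded away from $0$ and $1$ in terms of $\varphi$ and $z_0$. Put

$$
Y_n=X(s_n,t)+V(s_n,t)/m .
$$

Let $R_n$ be the $A$-weighted density above layer $n$, with $R_{m^3}$ that of the whole core. We will show that

$$
|R_n-Y_n|\le E_n, \tag{B6}
$$

where the constants $E_n$ increase with $n$ and satisfy

$$
E_0=\frac1m,\qquad E_{n+1}=E_n+m^{-3}\big(\|\varphi\|_\infty E_n+\alpha+O(1/m)\big).
$$

Iterating gives $E_n\le e^{\|\varphi\|_\infty}(\alpha+O(1/m))$. This is as small as we wish, so all the barriers below lie in $(0,1)$.

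### 5. Barriers

We assign to each class upper and lower barriers that are Lipschitz functions of time. Assume that $u,\hat u\in J'$ and that all classes lie between their barriers. We check the claimed bounds, and check that a class at one of its barriers moves inward relative to it, with a uniform positive margin. This margin persists near the barrier, so no barrier can be reached from inside.

**Anchor.** With positive constants $\Gamma_1,\Gamma_2$ and errors bounded as in Eq. (B4),

$$
\dot f_1=\Gamma_1f_1(1-f_1)+e_1,\qquad
\dot f_2=\Gamma_2\big[(1-f_2)(f^*-f_2)-f^*(1-f_1)\big]+e_2 .
$$

The motion is inward at $f_1=1-m^{-2}$ and at $f_2=f^*\pm1/m$. No upper barrier is needed for $f_1$. Since $Y_0=\sigma(z_0)$, Eq. (B6) holds for $n=0$. The $B$-weighted density of the core is within $\zeta/4+1/m\le\zeta/2$ of $v^*$.

**Reservoir.** Give its $j$th class, $j=0,\dots,l^3-1$, the barriers

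$$
v^*\pm\big(\zeta/2+jl^{-4}+l^{-2}\big).
$$

By induction, the $B$-weighted density above this class is within $\zeta/2+jl^{-4}$ of $v^*$. The class obeys Eq. (B4) with the roles of the two orders exchanged. Its self-interaction term is at most $l^{-2}/4$ and its error is at most $\tau\eta$, so it moves inward at both barriers. Finally, $|v-v^*|\le\zeta/2+1/l<\zeta$. Thus $(u,v)\in Q$, as the equations require.

**Gate of layer $n$.** Assume Eq. (B6), and write $Y^\pm=Y_n\pm E_n$ and $c_j=c_j(s_n)$. Use the barriers

$$
x_i^\pm=Y^\pm+\beta Y^\pm(1-Y^\pm)\sum_jc_jS^\pm_{ij}(\hat u)\pm(2\bar c^2+1)\beta^2 .
$$

For large $m$ they satisfy $|x_i^\pm-Y^\pm|\le\bar c\beta$ and $x_i^-<x_i^+$.

The function $(1-x)x'F-x(1-x')G$ is nondecreasing in $x'$. Its partial derivatives in $x$ and $x'$ are bounded by $1$ in absolute value. At $x_i=x_i^+$, the braces in Eq. (B4) are therefore at most

$$
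Y^+-x_i^++\beta Y^+(1-Y^+)\sum_jc_j(F_{ij}-G_{ij})+2\bar c^2\beta^2\le-\beta^2,
$$

where the last step uses (B2). In the same way, they are at least $\beta^2$ at $x_i=x_i^-$. The Lipschitz constants of these barriers do not depend on $\tau$, so the motion is inward for large $\tau$.

The weighted density down to and including the gate is

$$
R_n'=\frac{R_n+\beta\sum_ic_ix_i}{1+\beta\sum_ic_i}.
$$

Insert the barriers, and use (B1) together with $\beta^2=m^{-3}$ and $|Y^\pm-X|\le E_n+O(1/m)$. With $X=X(s_n,t)$ and $\varphi=\varphi(s_n,\hat u)$, this gives

$$
\big|R_n'-Y_n-m^{-3}X(1-X)\varphi\big|\le E_n', \tag{B7}
$$

where $E_n'=E_n+m^{-3}(\|\varphi\|_\infty E_n+\alpha+O(1/m))$. If the gate is omitted, then $\varphi=0$ and $R_n'=R_n$, so (B7) still holds.

**Slow class of layer $n$.** Its density $x$ obeys $\dot x=m(R_n'-x+\iota)+e$, with $|\iota|\le m^{-2}/2$. Equation (B5) gives $\partial_tX=m(Y_n-X)$. Hence

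$$
\frac{d}{dt}(x-X)=m\big[R_n'-Y_n-(x-X)+\iota\big]+e .
$$

By (B7), the motion is inward at the barriers $X\pm(E_n'+2m^{-2})$.

Now $R_{n+1}=(1-m^{-2})R_n'+m^{-2}x$ and $X=Y_n-V/m$. So $R_{n+1}$ is within $E_n'+O(m^{-4})$ of

$$
Y_n+m^{-3}\big[X(1-X)\varphi-V\big]=Y_n-m^{-3}\partial_sX=Y_{n+1}+O(m^{-4}).
$$

This proves Eq. (B6) for $n+1$.

**Audience.** It obeys $\dot x=\tau[(1-1/m)(R_{m^3}-x)+\iota]$, with $|\iota|\le1/(4m)+\eta$. For large $\tau$, it moves inward at the barriers

$$
X(0,t)\pm\big(E_{m^3}+(\bar V+1)/m\big),
$$

where $\bar V$ is the uniform bound on $|V|$.

### 6. Initial state and conclusion

Start the anchor at $(f_1,f_2)=(1-m^{-2}/2,f^*)$, and each slow class at $X(s_n,0)$. The latter values depend only on the history. By the mass bound in Part 4, $\hat u(0)=X(0,0)+O(1/m)$. By (B3), this lies in $\operatorname{int}J'$. Start every other class midway between its barriers.

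This defines $x^0$. It depends continuously on the history in the uniform norm, and all nearby states also lie strictly between their barriers.

Fix $\epsilon'>0$. For small $\alpha$ and large $m$, the barriers place $u$, $\hat u$ and $\sum_ip_ix_i$ within $\epsilon'$ of $X(0,t)$. In particular, $u(0)\in\operatorname{int}J'$. By Part 5, these estimates persist along every $\eta$-trajectory starting near $x^0$, up to and including the first time that $u$ or $\hat u$ reaches $\partial J'$.

By Lemma 1, the actual density $\rho$ is then within $2\epsilon'$ of $X(0,t)$, in both cases (a) and (b). Therefore $|\rho-\hat u|\le3\epsilon'$, and (B3) gives

$$
\big|X(0,t)-\Psi[\rho](t)\big|\le\epsilon/4+3\epsilon'\|\partial_u\varphi\|_\infty .
$$

For small $\epsilon'$, all of $\rho$, $u$ and $\hat u$ are within $\epsilon$ of $\Psi[\rho]$. Since $\epsilon<\operatorname{dist}(J,\partial J')$, neither $u$ nor $\hat u$ can reach $\partial J'$ while $\Psi[\rho]\in J$. Decreasing $\kappa$ absorbs the time unit $\tau$. This proves Theorem 3. ∎

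## Appendix C: A clock and the iteration of maps

We prove Theorem 4 by choosing a kernel. That one delay equation can emulate discrete maps is a known idea [21]. Here we need a version that tolerates a persistent error. Each cycle will begin with a short pulse, whose height stores $y_n$ and whose width is restored in every cycle.

### 1. The kernel

After changing $W$ by less than $\epsilon/2$, assume that $W(y,s)=\max W$ for $s\notin[b,1-b]$, where $0<b\le1/4$. For a small $\gamma>0$, use the coordinates

$$
z=\frac{\sigma^{-1}(\rho)-\sigma^{-1}(\max W)}{\gamma},\qquad
U(y,s)=\frac{\sigma^{-1}(W(y,s))-\sigma^{-1}(\max W)}{\gamma}\le0 .
$$

Choose continuous functions $H,\chi:\mathbb R\to[0,1]$ such that

- $H=0$ for $z\le2$, and $H=1$ for $z\ge9/4$;
- $\chi=0$ for $z\le6$, and $\chi=1$ for $z\ge7$.

Let $y(z)=\min\{1,\max\{0,z-8\}\}$. Take $\Delta\le b/20$ and $\omega\le\Delta/30$, and let $I_a$ be the indicator of $[a,a+\omega]$. For $0\le s\le2$ define

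$$
\begin{aligned}
\tilde\psi(s,z)={}&\frac4\omega\big[I_1+I_{1+\Delta}-2I_{1+2\Delta}\big](s)\,H(z)\\
&+\frac{\chi(z)}{\Delta}\Big[U(y(z),s)+\Phi(y(z))\,\mathbf 1\big[|s-1|\le b/2\big]\Big].
\end{aligned}
$$

This is independent of $z$ for large positive $z$ and for large negative $z$. Hence $\psi=\tfrac12\sigma^{-1}(\max W)+\gamma\tilde\psi$ is a kernel with $L=2$. For any $\eta'\in(0,1/8]$, Theorem 3 with a sufficiently small tolerance gives

$$
z(t)=\int_0^2\tilde\psi\big(s,z(t-s)\big)\,ds+e(t),\qquad |e|\le\eta', \tag{C1}
$$

as long as $\Psi[\rho]$ stays in $J$. Below, $o(1)$ tends to zero uniformly as $\Delta$, $\omega/\Delta$ and $\eta'$ do, with $\gamma$ fixed.

### 2. Regeneration of pulses

Write $t'=t-t_n$. A *pulse at $t_n$ with content $y_n$* occupies the window $0\le t'\le2\Delta+2\omega$ and has three properties:

1. $H(z)=1$ for $\omega/8\le t'\le2\Delta-\omega$.
2. $\chi(z)=0$ for $0\le t'\le\Delta-\omega$.
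3. $\chi(z)=1$ and $|y(z)-y_n|\le\eta'$ for $\Delta+2\omega\le t'\le2\Delta-2\omega$.

Put $t_0=-5\Delta$. Take the history $z=4$ on $[t_0,t_0+\Delta)$, $z=8+y_0$ on $[t_0+\Delta,t_0+2\Delta]$, and $z=0$ elsewhere. We show by induction that each pulse produces another, and that $z\le2$ outside the pulse windows.

The integrand in Eq. (C1) vanishes for $s<b$, so we may advance in time steps of length $b$. It also vanishes for $z\le2$, so only earlier pulses contribute. Pulse $n$ contributes three terms.

**Waveform.** The term containing $U$ is nonpositive and supported in $b\le t'\le1-b+3\Delta$. By properties 2 and 3, it equals $U(y_n,t')+o(1)$.

**Stored value.** Let

$$
P=\frac1\Delta\int\chi(z)\,\Phi(y(z))\,dt,
$$

integrated over the pulse window. Then $P=\Phi(y_n)+o(1)$ and $0\le P\le1+3\omega/\Delta\le1.1$. The term containing $\Phi$ lies in $[0,P]$ and equals $P$ for $|t'-1|\le b/4$. It is supported in $1-b/2\le t'\le1+b/2+3\Delta$.

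**Clock.** Let $\bar H(t')$ be the average over $[t'-\omega,t']$ of $H(z)$, restricted to this pulse. It vanishes outside $[0,2\Delta+3\omega]$ and is nondecreasing up to $2\Delta-\omega$. It has slope $1/\omega$ on $[\omega/8,\omega]$ and equals $1$ on $[9\omega/8,2\Delta-\omega]$. With $t''=t'-1$, the clock term is

$$
c(t'')=4\big[\bar H(t'')+\bar H(t''-\Delta)-2\bar H(t''-2\Delta)\big].
$$

It is supported in $[0,5\Delta]$, and $|c|\le8$. The stated properties of $\bar H$ give:

- $c=4\bar H\le4$ for $t''\le\Delta$;
- $c\ge4$ on $[\Delta,2\Delta]$;
- $c=8$ on $[\Delta+9\omega/8,\,2\Delta-\omega]$;
- $c\le0$ for $t''\ge2\Delta+9\omega/8$.

For the last claim, the third copy of $\bar H$ equals $1$ until $4\Delta-\omega$, by which time the first two have vanished.

All three terms are supported in $b\le t'<1+b$. Pulses will be at least one time unit apart, so the contributions of different pulses do not overlap. For $|t''|\le b/4$ we therefore have $z=c+P+e$.

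The function $c+P$ is at most $1.6$ at $t''=\omega/8$ and at least $3.5$ at $t''=\omega$. It has slope $4/\omega$ in between. Let $t_{n+1}$ be the time in this range at which it equals $15/8$. Then

$$
0\le t_{n+1}-t_n-1\le\omega .
$$

Between the end of pulse $n$ and $t_{n+1}$ we have $z\le2$. From $t_{n+1}+\omega/8$ until $t''=2\Delta$ we have $z\ge19/8-\eta'\ge9/4$, which gives property 1. For $t''\le\Delta$ we have $z\le4+1.1+\eta'<6$, which gives property 2. Where $c=8$ we have $z=8+P+e$, which gives property 3 with $y_{n+1}=\min\{P,1\}$. After the new window, $c\le0$ and so $z\le2$ again. This completes the induction.

On $[t_n,t_{n+1}]$, both $z$ and the integral in Eq. (C1) are within $11$ of $U(y_n,t-t_n)$. In the original log-odds this distance is $11\gamma$. For small $\gamma$, it follows that $\Psi[\rho]$ stays in $\operatorname{int}J$ at each step, so Eq. (C1) continues to apply. It also follows that $\rho$ is within $\epsilon/2$ of the modified $W$. Taking $\Delta$, $\omega/\Delta$ and $\eta'$ small proves Theorem 4. ∎

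### 3. All binary sequences

To prove Corollary 5, assume $\epsilon<1/5$, and let $T_0=[1/5,2/5]$ and $T_1=[3/5,4/5]$. Choose $\Phi$ mapping each $T_i$ onto $[0,1]$. Choose $W$ with $W(y,1/2)=\rho^{(i)}$ for $y\in T_i$.

The initial state, and hence the solution of Eq. (3), depends continuously on $y_0$. By induction, so do $t_n$ and $y_n$. Indeed, $P$ is an integral of a continuous function of the solution, and $t_{n+1}$ is defined by a crossing with slope $4/\omega$.

Start with $A_0=T_{i_0}$. Suppose that the map $y_0\mapsto y_n$ sends a compact interval $A_n$ onto $T_{i_n}$. On $A_n$, the function $y_{n+1}$ takes a value at most $\epsilon$ and a value at least $1-\epsilon$. It therefore maps some compact subinterval $A_{n+1}$ onto $T_{i_{n+1}}$. Any $y_0\in\bigcap_nA_n$ has $y_n\in T_{i_n}$ for all $n$, and Theorem 4 gives the stated values of $\rho(t_n+1/2)$. ∎
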